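# Optimal confidence balls for projection structures over arbitrary parameter classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belitser and Nurushev constructed distribution-free confidence balls of oracle size for general projection structures, with coverage under the *excessive bias restriction* (EBR). We replace the EBR class by an arbitrary class. For sub-Gaussian noise of unknown law, we determine the local radius that honest coverage of the class requires beyond the oracle rate. In particular, balls of oracle size exist if and only if every sub-Gaussian distribution on the class has a support point within a multiple of the oracle rate from its mean. Both results are sharp up to an arbitrarily small change of the noise level. We also strengthen the EBR theorem under a noise condition weaker than the original ones: we remove the closure assumption on the family of subspaces and find the exact threshold for the penalty constant. The second part treats shape, smoothness and matrix structures.

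# Part I. Theory

## 1. Introduction

Let the data be
$$Y=\theta+\sigma\xi\in\mathbb R^N,\qquad \mathbb E\xi=0,$$
where $\sigma>0$ is known, while $\theta$ and the law of $\xi$ are not. A *projection structure* is an at most countable family of linear subspaces $\mathbb L_I$, $I\in\mathcal I$, with orthogonal projections $\mathrm P_I$ and complexities $\rho(I)\ge0$. The benchmark for estimating $\theta$ is the *oracle rate*
$$r^2(\theta)=\min_{I\in\mathcal I}\big\{\|\theta-\mathrm P_I\theta\|^2+\sigma^2\rho(I)\big\}.$$
In *uncertainty quantification* one wants a confidence ball whose radius is of order $r(\theta)$ for every $\theta$. In general such a ball cannot cover all parameters [1, 14, 16], so coverage is required only on a class $\Theta_0$.

Several sufficient conditions on $\Theta_0$ are known: separation [8, 16], self-similarity [15], polished tails [18] and the EBR [2, 3, 4]. The main theorem of Belitser and Nurushev [BN, Theorem 4.3] gives coverage under the EBR for general structures, without specifying the noise law. It assumes that any two subspaces lie in a third of at most their summed complexity, and that the penalty constant in the EBR is large.

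Less is known about necessity. Nickl and Szabó [15] bound the exponent that their self-similarity condition can allow. Castillo and Szabó [9] rule out three relaxations of the EBR for sparse vectors, and a related obstruction appears in [20]. Each of these results concerns a particular model and a particular family of conditions. We know of no earlier distribution-free result that decides, for a given structure and a given class, how large the ball must be.

## 2. The scope of the paper

We make three contributions:

1. For sub-Gaussian noise, we construct a ball for an arbitrary class and prove a matching local lower bound (Theorems 4.1 and 4.2).
2. We deduce a necessary and sufficient replacement for the EBR (Corollary 4.1).
3. We prove the coverage and size relations of [BN, Theorem 4.3] under weaker assumptions, for the optimal range of penalty constants (Theorems 4.3 and 4.4).

### 2.1. Arbitrary classes

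Suppose a random element $U$ of $\Theta_0$ is sub-Gaussian about its mean. Then $Y=U$ is both a noiseless observation of a member of $\Theta_0$ and a noisy observation of $\mathbb EU$. An honest ball with an accurate center must therefore reach from about $\mathbb EU$ to $U$. Our main result says that this is the only obstruction. No convexity, symmetry or boundedness of $\Theta_0$ is assumed. The lower bound holds at any fixed confidence level, while the upper bound has exponential error probabilities, as in [BN].

### 2.2. Origins of the method and its limits

The passage from tests to confidence sets is classical [8, 16], and testing on local nets goes back to Le Cam and Birgé [6]. Minimax duality for sub-Gaussian distributions on a set was used by Dadush, Garg, Lovett and Nikolov [10]. Our test statistic is a mixture of exponentials in the manner of Robbins [17]. Related tests were given for convex hypotheses by Juditsky and Nemirovski [13], and for a simple Gaussian null against arbitrary alternatives by Zheng and Wang [19]. The step specific to our problem is a recentering by exponential tilting (Lemma 5.2). It converts a fixed-level condition into tests with exponentially small errors.

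The ball of Theorem 4.1 comes from a separation argument, and we claim no efficient algorithm. The lower bounds concern the whole family of noise laws. If the noise is known to be standard Gaussian, smaller balls may exist.

### 2.3. Organization of the rest of the paper

Section 3 lists the conditions, Section 4 states the results, and Section 5 proves them. Part II contains the examples.

## 3. Preliminaries

### 3.1. Notation

We write $B(x,R)$ for the closed Euclidean ball, $\mathrm P_I^\perp=\mathrm I-\mathrm P_I$, and $\mathrm P_{IJ}$ for the projection onto $\mathbb L_I+\mathbb L_J$. Statistics are Borel functions of $Y$, and ties are broken by a fixed rule. A random vector $\zeta$ is *$\gamma$-sub-Gaussian* if
$$\mathbb Ee^{\langle\lambda,\zeta\rangle}\le e^{\gamma\|\lambda\|^2/2}\qquad\text{for all }\lambda\in\mathbb R^N .$$
In that case $\mathbb E\zeta=0$ and $\mathbb E\langle\lambda,\zeta\rangle^2\le\gamma\|\lambda\|^2$. The coordinates of $\zeta$ may be dependent.

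### 3.2. Conditions

Fix $\alpha\in(0,1]$, $\nu>0$ and $C_\nu\ge1$. The assumptions of [BN, Theorem 4.3] amount to the following three.

**(A1)** $\mathbb E\exp\{\alpha\|\mathrm P_I\xi\|^2\}\le e^{\rho(I)}$ for all $I$.

**(A2)** $\sum_Ie^{-\nu\rho(I)}\le C_\nu$.

**(A3)** For all $I,J$ there is $I'$ with $\mathbb L_I+\mathbb L_J\subseteq\mathbb L_{I'}$ and $\rho(I')\le\rho(I)+\rho(J)$.

We assume (A2) throughout. It gives $|\{I:\rho(I)\le k\}|\le C_\nu e^{\nu k}$, so the minima over $\mathcal I$ below are attained. In place of (A1) and (A3) we use one of two conditions.

**(B)** $\mathbb E\exp\{\alpha\|\mathrm P_{IJ}\xi\|^2\}\le e^{\rho(I)+\rho(J)}$ for all $I,J$.

**(G)** The noise $\xi$ is $1$-sub-Gaussian, and $\dim\mathbb L_I\le\rho(I)$ for all $I$.

**Remark 3.1.** Conditions (A1) and (A3) together imply (B). Condition (G) implies (B) with $\alpha=0.4$, even if $\xi$ is only $\gamma$-sub-Gaussian with $\gamma\le1.05$. Indeed, as in [12], for a projection $\mathrm P$ of rank $d$ and an independent standard Gaussian vector $g$,
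$$\mathbb Ee^{\alpha\|\mathrm P\xi\|^2}=\mathbb Ee^{\sqrt{2\alpha}\langle \mathrm Pg,\xi\rangle}\le\mathbb Ee^{\alpha\gamma\|\mathrm Pg\|^2}=(1-2\alpha\gamma)^{-d/2}\le e^d .$$

**Remark 3.2.** Condition (A3) cannot simply be deleted. Take $\sigma=\alpha=1$, the two lines in $\mathbb R^2$ spanned by $(1,\pm\epsilon)$, and $\rho\equiv1$. The noise $\pm(0,\epsilon^{-1})$, with a fair random sign, satisfies (A1). The points $(\epsilon^{-2},\pm\epsilon^{-1})$ lie on the lines, and each produces $Y=(\epsilon^{-2},0)$ with probability $1/2$. So every estimator errs by at least $\epsilon^{-1}$ with probability at least $1/2$ at one of them, although their oracle rate is $1$.

Thus the estimation bound [BN, Theorem 4.1], stated under (A1) and (A2) alone, also needs an assumption such as (B). Its proof uses $\|\mathrm P_{IJ}x\|^2\le\|\mathrm P_Ix\|^2+\|\mathrm P_Jx\|^2$, which fails for these lines. We use none of the theorems of [BN] in our proofs.

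### 3.3. Construction of the estimator

Put $\varkappa=(1+\nu)/\alpha$. As in [7] and [BN], we start from penalized least squares:
$$\hat I=\arg\min_I\big\{\|\mathrm P_I^\perp Y\|^2+5\varkappa\sigma^2\rho(I)\big\},\qquad\check\theta=\mathrm P_{\hat I}Y .$$
Under (G) we take $\alpha=0.4$.

## 4. Main results

### 4.1. Oracle rate

Let $\bar r^2(\theta)=r^2(\theta)+\sigma^2$. Both $r$ and $\bar r$ are minima of $1$-Lipschitz functions, hence $1$-Lipschitz. For $\tau>0$, a *$\tau$-oracle* of $\theta$ is a minimizer of $\|\mathrm P_I^\perp\theta\|^2+\tau\sigma^2\rho(I)$, and $I_o$ denotes a $1$-oracle. The EBR class is
$$\Theta_{\rm eb}(t,\tau)=\big\{\theta:\ \|\mathrm P_I^\perp\theta\|^2\le t\sigma^2(1+\rho(I))\text{ for some $\tau$-oracle $I$ of $\theta$}\big\}.$$
It grows as $\tau$ decreases.

Call $\Theta_0$ *$T$-coverable* for a family of noise laws if there are statistics $\hat\theta,\hat R$ such that, for every law in the family and every $M\ge0$,
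$$\mathbb P_\theta\big(\|\hat\theta-\theta\|^2\vee\hat R^2>T(\bar r^2(\theta)+M\sigma^2)\big)\le e^{-M},\qquad\theta\in\mathbb R^N,\tag{4.1}$$
$$\mathbb P_\theta\big(\|\hat\theta-\theta\|^2>\hat R^2+TM\sigma^2\big)\le e^{-M},\qquad\theta\in\Theta_0.\tag{4.2}$$
In these terms, [BN, Theorems 4.1 and 4.3] state that $\Theta_{\rm eb}(t,\tau_0)$ is $C(1+t)$-coverable under (A1)–(A3), for a constant $\tau_0>(24\nu+10.5)/\alpha$.

### 4.2. Confidence ball for an arbitrary class

Fix any $\Theta_0\subseteq\mathbb R^N$. Let $\mathcal U_\gamma$ be the set of random vectors $U$ that take finitely many values, all in $\Theta_0$, and for which $(U-\mathbb EU)/\sigma$ is $\gamma$-sub-Gaussian. Put
$$d(U)=\min\{\|u-\mathbb EU\|:\ \mathbb P(U=u)>0\}.$$
With $\sup\varnothing=0$, define the *hidden distance* and the associated radius by
$$h_\gamma(\theta,s)=\sup\{d(U):U\in\mathcal U_\gamma,\ \|\mathbb EU-\theta\|\le s\},\qquad R_\gamma(\theta,s)=s+h_\gamma(\theta,s).$$
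Both are nondecreasing in $s$, and
$$R_\gamma(\theta',s)\le R_\gamma(\theta,s+\|\theta-\theta'\|).\tag{4.3}$$

**Theorem 4.1.** *Let $\gamma\in(1,2]$. There are statistics $\hat\theta,\hat r$ and constants $M_0,M_1,M_2$, the latter depending only on $\nu$ and $C_\nu$, with the following property. Put*
$$\hat R_M=R_\gamma\Big(\hat\theta,\ \frac{M_1}{\gamma-1}\sqrt{\hat r^2+M\sigma^2}\Big).$$
*Under (A2) and (G), for every $\theta\in\mathbb R^N$ and $M\ge0$, with probability at least $1-e^{-M}$,*
$$\|\hat\theta-\theta\|^2\vee\hat r^2\le M_0(\bar r^2(\theta)+M\sigma^2),\tag{4.4}$$
$$\hat R_M\le R_\gamma\Big(\theta,\ \frac{M_2}{\gamma-1}\sqrt{\bar r^2(\theta)+M\sigma^2}\Big),\tag{4.5}$$
$$\theta\in B(\hat\theta,\hat R_M)\quad\text{if }\theta\in\Theta_0.\tag{4.6}$$

The radius is thus bounded by a multiple of the oracle rate plus the hidden distance in a neighborhood of oracle size. The next theorem shows that the second term is unavoidable, for every class and in every neighborhood.

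**Theorem 4.2.** *Let $\epsilon<1$, and let a ball $B(\hat\theta,\hat R)$ cover each $\theta\in\Theta_0$ with probability at least $1-\epsilon$ under every $1$-sub-Gaussian noise. Fix $\theta_0\in\mathbb R^N$ and $s\ge0$.*

*(i) If $0\le x<h_1(\theta_0,s)$, then for some $\theta\in B(\theta_0,s)$ and some $1$-sub-Gaussian noise,*
$$\|\hat\theta-\theta\|+\hat R>x\quad\text{almost surely}.$$

*(ii) If $0\le x<h_{1/2}(\theta_0,s)$, then for some such $\theta$ and noise,*
$$\mathbb P_\theta(2\hat R>x-\sigma\sqrt M)\ge1-2\epsilon-e^{-M}\qquad\text{for all }M\ge0.$$

Part (i) matches Theorem 4.1 up to the gap between $\gamma$ and $1$. Part (ii) bounds the radius alone, whatever the center, at the cost of a factor $2$ in the noise variance.

We now specialize to balls of oracle size.

**Condition HDR.** The class $\Theta_0$ satisfies the *hidden distance restriction* $\mathrm{HDR}(t,\gamma)$ if
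$$d^2(U)\le t\,\bar r^2(\mathbb EU)\qquad\text{for all }U\in\mathcal U_\gamma .$$

**Corollary 4.1.** *Assume (A2) and $\dim\mathbb L_I\le\rho(I)$ for all $I$, and consider the family of all $1$-sub-Gaussian noise laws.*

*(i) If $\mathrm{HDR}(t,\gamma)$ holds with $\gamma\in(1,2]$, then $\Theta_0$ is $T$-coverable with $T=C(1+t)/(\gamma-1)^2$, where $C=C(\nu,C_\nu)$.*

*(ii) If $\Theta_0$ is $T$-coverable, then $\mathrm{HDR}(8T,1)$ holds.*

*(iii) Suppose only that, under every law in the family, some ball has positive coverage at each point of $\Theta_0$ and satisfies $\mathbb P_\theta(\|\hat\theta-\theta\|^2\vee\hat R^2\le T\bar r^2(\theta))>0$ for all $\theta$. Then $\mathrm{HDR}(4T,1)$ holds.*

Since $d^2(U)\le\mathbb E\|U-\mathbb EU\|^2$, the condition can be verified by bounding a variance. We do this in Part II.

**Remark 4.1.** The criterion reduces uncertainty quantification to estimation. Suppose an estimator satisfies $\tilde\theta(y)=y$ for all $y\in\Theta_0$. Suppose also that $\mathbb P_\theta(\|\tilde\theta-\theta\|^2\le t\bar r^2(\theta))>0$ for all $\theta$ and all $\gamma$-sub-Gaussian noises. Applying it to $Y=U$ gives $\mathrm{HDR}(t,\gamma)$.

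Conversely, a ball satisfying (4.1)–(4.2) for such a noise family yields such an estimator with $t=8T$: return $Y$ if $Y\in B(\hat\theta,\hat R)$, and $\hat\theta$ otherwise. So, up to an arbitrarily small change of the noise level, *a class admits honest balls of oracle size exactly when some oracle-rate estimator recovers all its members from noiseless data.*

**Remark 4.2.** Theorem 4.1 has no dimension-free version with $\gamma=1$. Take $\sigma=1$, a structure with $r(0)=0$, and $\Theta_0=\{-c,c\}^N$ with $c=1+N^{-1/2}$. Every $U\in\mathcal U_1$ has $\|\mathbb EU\|^2\ge Nc^2-N>2\sqrt N$, so $h_1(0,s)=0$ for $s^2\le2\sqrt N$. However, at $\theta\in\Theta_0$ the noise $\pm\theta/\|\theta\|$ gives $Y=\theta/c$ with probability $1/2$. Coverage above $1/2$ therefore forces $\|\hat\theta\|+\hat R\ge\sqrt N$ when $\theta=0$ and the noise consists of independent fair signs.

### 4.3. Confidence ball under EBR

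We turn to the wider noise family (B). Put
$$\tau_*=\big(\sqrt\varkappa+\alpha^{-1/2}\big)^2=\frac{(1+\sqrt{1+\nu})^2}{\alpha}\le\frac{4+2\nu}{\alpha}.$$
The radius below uses pairwise comparisons in the spirit of Goldenshluger and Lepski [11]. With $\mathrm Q_{IJ}=\mathrm P_{IJ}-\mathrm P_I$ and a constant $a$, let
$$\check r=\sigma+\min_I\Big\{\sigma\sqrt{\rho(I)}+\sup_J\big(\|\mathrm Q_{IJ}Y\|-a\sigma\sqrt{\rho(J)}\big)_+\Big\}.$$

**Theorem 4.3.** *Assume (A2) and (B). Let $\tau>\tau_*$ and $\sqrt\varkappa\le a<\sqrt\tau-\alpha^{-1/2}$. There is $C=C(\alpha,\nu,C_\nu,\tau,a)$ such that, for all $t,M\ge0$,*
$$\sup_{\theta\in\Theta_{\rm eb}(t,\tau)}\mathbb P_\theta\big(\|\check\theta-\theta\|^2>C(1+t)(\check r^2+M\sigma^2)\big)\le e^{-M},$$
$$\sup_{\theta\in\mathbb R^N}\mathbb P_\theta\big(\|\check\theta-\theta\|^2\vee\check r^2>C(\bar r^2(\theta)+M\sigma^2)\big)\le e^{-M}.$$
*If (A3) holds and $a\ge\sqrt\varkappa+1$, then $\bar r^2(\theta)$ can be replaced by $\sigma^2(1+\rho(I_o))$ in the bound for $\check r^2$.*

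This gives the coverage and size relations of [BN, Theorem 4.3] without (A3) and on a larger class. The last assertion is obtained there under a strengthening of (A3). It applies to the constant $\tau_0$ used there, because $(\sqrt{\tau_*}+1)^2\le(9+3\nu)/\alpha<\tau_0$.

When $\dim\mathbb L_I\le\rho(I)$, Theorem 4.3 with $\alpha=0.4$ and Remarks 3.1 and 4.1 show that $\Theta_{\rm eb}(t,\tau_0)$ satisfies $\mathrm{HDR}(C(1+t),1.05)$. So Corollary 4.1 contains the EBR theorem for sub-Gaussian noise.

**Theorem 4.4.** *Consider the family of all centered noise laws satisfying (A1).*

*(i) Under (A2) and (A3), every $T$-coverable class is contained in $\Theta_{\rm eb}(10T,4/\alpha)$.*

*(ii) Let $0<\tau\le\tau_*$, and let $N$ be so large that $\ell=\nu^{-1}\log(N/2)\ge1$. There is a structure satisfying (A3) and (A2), with $C_\nu=e^2$ and $r(0)=0$, for which the following holds. Every ball with coverage above $1/2$ on $\Theta_{\rm eb}(0,\tau)$ under all laws of the family has $\mathbb P_0(4\hat R^2>\tau_*\ell\sigma^2)>1/2$ under one of them.*

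By (ii), the threshold $\tau_*$ is exact even under the original assumptions (A1)–(A3). By (i), under those assumptions the EBR itself is necessary, up to the gap between $4/\alpha$ and $\tau_*$. Going substantially beyond the EBR therefore requires a smaller noise family, such as (G).

## 5. Proofs

By scaling, we take $\sigma=1$.

### 5.1. Technical lemmas

Let
$$Z=\sup_{I,J}\big(\|\mathrm P_{IJ}\xi\|^2-\varkappa\rho(I)-\varkappa\rho(J)\big)_+ .$$

**Lemma 5.1.** *Under (A2) and (B), $\mathbb P(Z>z)\le C_\nu^2e^{-\alpha z}$ for $z\ge0$, and*
$$\|\check\theta-\theta\|^2+\rho(\hat I)\le18\varkappa r^2(\theta)+8Z .$$

*Proof.* By Markov's inequality, the term indexed by $(I,J)$ exceeds $z$ with probability at most $e^{-\nu\rho(I)-\nu\rho(J)-\alpha z}$. Summing gives the tail bound.

Let $x=\mathrm P_{I_o}\theta$. The definition of $\hat I$ and the inequality $\|\mathrm P_{I_o}^\perp Y\|\le\|Y-x\|$ give
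$$\|\check\theta-\theta\|^2+5\varkappa\rho(\hat I)\le\|x-\theta\|^2+5\varkappa\rho(I_o)+2\langle\xi,\check\theta-x\rangle .$$
Since $\check\theta-x\in\mathbb L_{\hat I}+\mathbb L_{I_o}$, the last term is at most
$$\tfrac14\|\check\theta-x\|^2+4\|\mathrm P_{\hat II_o}\xi\|^2\le\tfrac12\|\check\theta-\theta\|^2+\tfrac12\|x-\theta\|^2+4\varkappa\rho(\hat I)+4\varkappa\rho(I_o)+4Z .$$
Rearrange and use $\varkappa\ge1$. ∎

The next lemma shows that a distribution which is sub-Gaussian up to a factor $e^H$ can be made exactly sub-Gaussian on the same support, with a mean of order $\sqrt H$.

**Lemma 5.2.** *Let $W$ take finitely many values, let $0<\delta<\gamma$, and suppose*
$$\Lambda(\lambda):=\log\mathbb Ee^{\langle\lambda,W\rangle}\le H+(\gamma-\delta)\|\lambda\|^2/2\qquad\text{for all }\lambda .$$
*Then there is $W'$ with the same support such that $W'-\mathbb EW'$ is $\gamma$-sub-Gaussian and $\|\mathbb EW'\|\le\gamma\sqrt{2H/\delta}$.*

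*Proof.* The smooth function $\Lambda(\lambda)-\gamma\|\lambda\|^2/2$ vanishes at $0$ and is at most $H-\delta\|\lambda\|^2/2$. It therefore has a global maximizer $\lambda_*$, with $\|\lambda_*\|^2\le2H/\delta$ and $\nabla\Lambda(\lambda_*)=\gamma\lambda_*$. Define
$$\mathbb P(W'=w)=e^{\langle\lambda_*,w\rangle-\Lambda(\lambda_*)}\,\mathbb P(W=w).$$
Then $\mathbb EW'=\gamma\lambda_*$. By maximality, for every $\lambda$,
$$\log\mathbb Ee^{\langle\lambda,W'\rangle}=\Lambda(\lambda_*+\lambda)-\Lambda(\lambda_*)\le\langle\lambda,\gamma\lambda_*\rangle+\gamma\|\lambda\|^2/2 .\qquad∎$$

**Lemma 5.3.** *Let $\gamma\in(1,2]$ and $K=15/(\gamma-1)$. For all $q\in\mathbb R^N$ and $S\ge1$ there is a Borel set $A(q,S)$ such that, under every $1$-sub-Gaussian noise:*

*(a) $\mathbb P_\theta(Y\notin A(q,S))\le e^{-S}$ if $\|\theta-q\|^2\le S$;*

*(b) $\mathbb P_\theta(Y\in A(q,S))\le e^{-S}$ if $\theta\in\Theta_0$ and $\|\theta-q\|>R_\gamma(q,K\sqrt S)$.*

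*Proof.* Let $D$ be the set of differences $\theta-q$ with $\theta$ as in (b). If $D=\varnothing$, take $A(q,S)=\mathbb R^N$. Otherwise put
$$\delta=\frac{\gamma-1}{3}\le\frac13,\qquad H=\frac{3S}{\delta},\qquad f_\lambda(u)=\exp\{\langle\lambda,u\rangle-(1+2\delta)\|\lambda\|^2/2\}.$$

*Step 1. For every finitely supported probability $\mu$ on $D$ there is $\lambda$ with $\int f_\lambda\,d\mu>e^H$.*

Suppose not. Since $1+2\delta=\gamma-\delta$, Lemma 5.2 applies to $W\sim\mu$. It gives $U=q+W'\in\mathcal U_\gamma$ with
$$\|\mathbb EU-q\|\le2\sqrt{6S}/\delta\le K\sqrt S .$$
Hence some value of $U$ lies within $h_\gamma(q,K\sqrt S)$ of $\mathbb EU$, and so within $R_\gamma(q,K\sqrt S)$ of $q$. This contradicts the definition of $D$.

*Step 2. There is a finitely supported probability $\pi$ such that $F=\int f_\lambda\,\pi(d\lambda)\ge e^{H-2}$ on $D$.*

Let $\pi_0$ be uniform on the vectors $\pm e_1,\dots,\pm e_N$. Then $\int f_\lambda(u)\pi_0(d\lambda)\to\infty$ as $\|u\|\to\infty$. Choose $\Gamma\ge1$ such that this integral is at least $e^H$ for $\|u\|>\Gamma$, and such that $D_\Gamma=D\cap B(0,\Gamma)$ is nonempty. Let $D'\subseteq D_\Gamma$ be a finite $1/(4\Gamma)$-net of $D_\Gamma$.

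If $\|\lambda\|>2\Gamma$, then $f_\lambda\le1$ on $D_\Gamma$. So for $\mu$ supported on $D'$, the vector $\lambda$ of Step 1 lies in $B(0,2\Gamma)$. The convex hull of
$$\{(f_\lambda(u))_{u\in D'}:\|\lambda\|\le2\Gamma\}$$
is compact, and it meets the orthant $[e^H,\infty)^{D'}$. Otherwise a strictly separating linear functional would have nonnegative coefficients, and normalizing them would give a probability $\mu$ contradicting Step 1.

Thus some finitely supported probability $\pi_1$ on $B(0,2\Gamma)$ has $\int f_\lambda\,\pi_1(d\lambda)\ge e^H$ on $D'$. The logarithm of this integral is $2\Gamma$-Lipschitz, so the integral is at least $e^{H-1/2}$ on $D_\Gamma$. Take $\pi=(\pi_0+\pi_1)/2$.

*Step 3. The test.* Define
$$G(y)=\int e^{\langle\lambda,y\rangle-(1+\delta)\|\lambda\|^2/2}\,\pi(d\lambda),\qquad A(q,S)=\Big\{y:\log G(y-q)\le S+\frac S{2\delta}\Big\}.$$
Write $u=\theta-q$. Sub-Gaussianity gives
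$$\mathbb EG(u+\xi)\le\int e^{\langle\lambda,u\rangle-\delta\|\lambda\|^2/2}\,\pi(d\lambda)\le e^{\|u\|^2/(2\delta)},$$
and Markov's inequality yields (a).

For $u\in D$, let $v$ be the mean of the probability $\pi_u(d\lambda)=f_\lambda(u)\pi(d\lambda)/F(u)$. By Jensen's inequality,
$$G(u+\xi)=F(u)\int e^{\langle\lambda,\xi\rangle+\delta\|\lambda\|^2/2}\,\pi_u(d\lambda)\ge F(u)\,e^{\langle v,\xi\rangle+\delta\|v\|^2/2}.$$
The vector $v$ is deterministic, so
$$\mathbb E\,G(u+\xi)^{-\delta}\le F(u)^{-\delta}\,\mathbb Ee^{-\delta\langle v,\xi\rangle-\delta^2\|v\|^2/2}\le F(u)^{-\delta}\le e^{-3S+2\delta}.$$
By Markov's inequality, the probability in (b) is at most $\exp\{\delta S+S/2-3S+2\delta\}\le e^{-S}$. ∎

### 5.2. Proofs of the theorems

*Proof of Theorem 4.1.* By Remark 3.1, Lemma 5.1 applies with $\alpha=0.4$.

*Construction.* Let $\mathbb Z_I$ be the integer lattice generated by an orthonormal basis of $\mathbb L_I$. Let $\hat\theta$ be a point of $\mathbb Z_{\hat I}$ nearest to $\check\theta$. By (G),
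$$\|\hat\theta-\check\theta\|^2\le\rho(\hat I)/4.\tag{5.1}$$
Put $L=\nu+5\varkappa+3$. Let $\hat r^2$ be the smallest integer $k\ge1\vee\rho(\hat I)$ such that $Y\in A(\hat\theta,Lj)$ for all integers $j\ge k$, and let $\hat r^2=\infty$ if there is none. These statistics take countably many values, so $\hat R_M$ is measurable. Since $\hat\theta\in\mathbb L_{\hat I}$,
$$\bar r^2(\hat\theta)\le1+\rho(\hat I)\le2\hat r^2.\tag{5.2}$$

*A finite set of possible centers.* Fix $\theta$. For an integer $k\ge1$, consider the deterministic set
$$\mathcal Q_k=\bigcup_{I:\rho(I)\le k}\{q\in\mathbb Z_I:\|q-\mathrm P_I\theta\|^2\le5\varkappa k\}.$$
For every real $b$ we have $\sum_{j\in\mathbb Z}e^{-(j-b)^2}\le1+\sqrt\pi<e^2$. So a ball of squared radius $x$ contains at most $e^{x+2d}$ points of $\mathbb Z^d$. With (A2), this gives $|\mathcal Q_k|\le C_\nu e^{(L-1)k}$.

If $k\ge Z\vee\rho(\hat I)$, then $\|\mathrm P_{\hat I}\xi\|^2\le3\varkappa k$, and (5.1) gives
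$$\|\hat\theta-\mathrm P_{\hat I}\theta\|\le(\sqrt3+\tfrac12)\sqrt{\varkappa k}\le\sqrt{5\varkappa k}.$$
Hence
$$k\ge Z\vee\rho(\hat I)\ \Longrightarrow\ \hat\theta\in\mathcal Q_k.\tag{5.3}$$

*The good event.* Say that the pair $(q,k)$ *errs* if $\theta$ satisfies the hypothesis of (a) or (b) in Lemma 5.3 with $S=Lk$, and the corresponding error event occurs. The two hypotheses are mutually exclusive, so this has probability at most $e^{-Lk}$.

Let $m=\lceil2.5(M+\log(3C_\nu^2))\rceil$. Let $\Omega$ be the event that $Z\le m$ and no pair $(q,k)$ with $k\ge m$ and $q\in\mathcal Q_k$ errs. Then
$$\mathbb P_\theta(\Omega^c)\le C_\nu^2e^{-0.4m}+C_\nu\sum_{k\ge m}e^{-k}\le3C_\nu^2e^{-0.4m}\le e^{-M}.$$
We work on $\Omega$ from now on.

*Size.* By Lemma 5.1 and (5.1),
$$\|\hat\theta-\theta\|^2+\rho(\hat I)\le k_0:=\lceil36\varkappa r^2(\theta)+16m\rceil .$$
For each $j\ge k_0$ we have $\hat\theta\in\mathcal Q_j$ by (5.3), and $\|\hat\theta-\theta\|^2\le Lj$. Since $(\hat\theta,j)$ does not err, $Y\in A(\hat\theta,Lj)$. Thus $\hat r^2\le k_0$, which proves (4.4).

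*Coverage.* Let $\theta\in\Theta_0$ and $k=\hat r^2\vee m$. Then $Y\in A(\hat\theta,Lk)$, and $\hat\theta\in\mathcal Q_k$ by (5.3). Since $(\hat\theta,k)$ does not err,
$$\|\theta-\hat\theta\|\le R_\gamma(\hat\theta,K\sqrt{Lk}).$$
As $\hat r^2\ge1$, we have $15\sqrt{Lk}\le M_1\sqrt{\hat r^2+M}$ for a suitable $M_1$. This proves (4.6).

Finally, (4.5) follows from (4.3) and (4.4), with $M_2=(M_1+1)\sqrt{M_0+1}$. ∎

*Proof of Theorem 4.2.* (i) The noise $\xi=0$ is allowed, so
$$\|u-\hat\theta(u)\|\le\hat R(u)\qquad\text{for all }u\in\Theta_0.\tag{5.4}$$
For $U\in\mathcal U_1$, take $\theta=\mathbb EU$ and $\xi=U-\theta$. Then $Y=U$, and (5.4) gives
$$d(U)\le\|U-\theta\|\le\hat R+\|\hat\theta-\theta\|\quad\text{almost surely}.\tag{5.5}$$
Choose $U$ with $\mathbb EU\in B(\theta_0,s)$ and $d(U)>x$.

(ii) Choose $U\in\mathcal U_{1/2}$ with $\theta=\mathbb EU\in B(\theta_0,s)$ and $d(U)>x$. Let $U'$ be an independent copy, and put $\zeta=U-\theta$ and $\zeta'=U'-\theta$. Then $Y=\theta+\zeta+\zeta'$ is an observation of $\theta$ with $1$-sub-Gaussian noise.

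Given $U$, the vector $Y$ is also an observation of $U\in\Theta_0$ with noise $\zeta'$, and symmetrically for $U'$. So the ball contains both $U$ and $U'$ with probability at least $1-2\epsilon$. In that case
$$2\hat R\ge\|\zeta-\zeta'\|\ge\|\zeta\|-\langle\zeta',\zeta/\|\zeta\|\rangle .$$
Here $\|\zeta\|>x$, and the inner product exceeds $\sqrt M$ with probability at most $e^{-M}$. ∎

*Proof of Corollary 4.1.* (i) Condition HDR and the Lipschitz property give $h_\gamma(\hat\theta,s)\le\sqrt t\,(\bar r(\hat\theta)+s)$. By (5.2), $\hat R_M^2\le T_0(\hat r^2+M)$ with $T_0=C(1+t)/(\gamma-1)^2\ge1$. Take $\hat R^2=T_0\hat r^2$ and $T=(M_0+1)T_0$, and apply (4.4) and (4.6).

(iii) Positive coverage under $\xi=0$ gives (5.4), and hence (5.5). The right side of (5.5) is at most $2\sqrt T\,\bar r(\mathbb EU)$ with positive probability.

(ii) Relation (4.2), with $\xi=0$ and $M\downarrow0$, gives (5.4). Relation (4.1) with $M=1$ gives the size hypothesis of (iii) with $2T$ in place of $T$. Now argue as in (iii). ∎

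*Proof of Theorem 4.3.* The operator $\mathrm Q_{IJ}$ is the orthogonal projection onto $(\mathbb L_I+\mathbb L_J)\cap\mathbb L_I^\perp$.

*Size.* Take $I=I_o$. For every $J$,
$$\|\mathrm Q_{IJ}\theta\|\le r(\theta),\qquad\|\mathrm Q_{IJ}\xi\|\le\sqrt{\varkappa\rho(I)}+\sqrt{\varkappa\rho(J)}+\sqrt Z .$$
Since $a\ge\sqrt\varkappa$, we get $\check r\le1+(2+\sqrt\varkappa)r(\theta)+\sqrt Z$. Lemma 5.1 gives the size relation.

Under (A3), the oracle property also gives
$$\|\mathrm Q_{IJ}\theta\|^2\le\|\mathrm P_I^\perp\theta\|^2-\|\mathrm P_{I'}^\perp\theta\|^2\le\rho(I')-\rho(I)\le\rho(J).$$
For $a\ge\sqrt\varkappa+1$ this yields $\check r\le1+(1+\sqrt\varkappa)\sqrt{\rho(I_o)}+\sqrt Z$, which proves the last assertion.

*Coverage.* Let $J$ be a $\tau$-oracle witnessing $\theta\in\Theta_{\rm eb}(t,\tau)$. For every $I$,
$$\|\mathrm Q_{IJ}\theta\|^2=\|\mathrm P_{IJ}\theta\|^2-\|\mathrm P_I\theta\|^2\ge\|\mathrm P_J\theta\|^2-\|\mathrm P_I\theta\|^2\ge\tau(\rho(J)-\rho(I)).$$
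Hence $\|\mathrm Q_{IJ}\theta\|\ge\sqrt{\tau\rho(J)}-\sqrt{\tau\rho(I)}$. Since $J$ is fixed, a union bound over $I$ alone shows that
$$Z_*=\sup_I\big(\|\mathrm P_{IJ}\xi\|^2-\varkappa\rho(I)-\rho(J)/\alpha\big)_+$$
satisfies $\mathbb P(Z_*>z)\le C_\nu e^{-\alpha z}$. With $\eta=\sqrt\tau-a-\alpha^{-1/2}>0$, we obtain for every $I$
$$\eta\sqrt{\rho(J)}\le\big(\|\mathrm Q_{IJ}Y\|-a\sqrt{\rho(J)}\big)_++(\sqrt\tau+\sqrt\varkappa)\sqrt{\rho(I)}+\sqrt{Z_*}.$$
Taking for $I$ the minimizer in the definition of $\check r$ gives
$$\eta\sqrt{\rho(J)}\le(\sqrt\tau+\sqrt\varkappa)\check r+\sqrt{Z_*}.$$
The EBR gives $r^2(\theta)\le(1+t)(1+\rho(J))$. By Lemma 5.1 and $\check r\ge1$,
$$\|\check\theta-\theta\|^2\le C'(1+t)(\check r^2+Z_*)+8Z .$$
The tail bounds for $Z$ and $Z_*$ complete the proof. ∎

*Proof of Theorem 4.4.* (i) Let $\theta\in\Theta_0$, let $I$ be a $(4/\alpha)$-oracle of $\theta$, and put $\vartheta=\mathrm P_I\theta$ and $u=\theta-\vartheta$. For any $J$, with $I'$ from (A3),
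$$\|\mathrm P_Ju\|^2\le\|\mathrm P_{I'}u\|^2=\|\mathrm P_I^\perp\theta\|^2-\|\mathrm P_{I'}^\perp\theta\|^2\le4\rho(J)/\alpha .$$
So the noise $\pm u/2$, with a fair sign, satisfies (A1). Under both $\theta$ and $\vartheta$, the point $y=\vartheta+u/2$ has probability at least $1/2>e^{-1}$.

Apply (4.1) at $\vartheta$ and (4.2) at $\theta$, both with $M=1$. Since $\bar r^2(\vartheta)\le1+\rho(I)$, we get
$$\|\hat\theta(y)-\vartheta\|^2\vee\hat R^2(y)\le T(2+\rho(I)),\qquad\|\hat\theta(y)-\theta\|^2\le T(3+\rho(I)).$$
Therefore $\|u\|^2\le10T(1+\rho(I))$.

(ii) Take the coordinate subspaces indexed by $I\subseteq\{1,\dots,N\}$, with $\rho(I)=\ell|I|$. Then (A3) holds, $r(0)=0$, and $\sum_Ie^{-\nu\rho(I)}=(1+2/N)^N\le e^2$. Define positive numbers by
$$b_0^2=\alpha^{-1}\log\big(1+N(e^\ell-1)\big),\qquad b_1^2=\ell/\alpha,\qquad c=b_0+b_1 .$$
Since $N(e^\ell-1)\ge Ne^\ell/2=e^{(1+\nu)\ell}$, we have $c^2>\tau_*\ell$. Hence $0$ and all the points $\pm ce_j$ belong to $\Theta_{\rm eb}(0,\tau)$.

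The noise $\pm b_1e_j$, with a fair sign, satisfies (A1). At $\theta=ce_j$ it gives $Y=b_0e_j$ with probability $1/2$. So the ball computed from $b_0e_j$ contains $ce_j$, and likewise for the negative points.

Now let $\theta=0$, and let $\xi$ be uniform on $\{\pm b_0e_j:j\le N\}$. This noise satisfies (A1), because
$$\mathbb Ee^{\alpha\|\mathrm P_I\xi\|^2}=1+|I|(e^\ell-1)\le e^{\ell|I|}.$$
The ball then always contains a point of norm $c$, and it contains $0$ with probability above $1/2$. On that event, $4\hat R^2\ge c^2>\tau_*\ell$. ∎

# Part II. Applications

## 6. Signal+noise model with shape structure

Let $\Theta_0$ be the set of all monotone sequences in $\mathbb R^N$, nondecreasing or nonincreasing. Take $U\in\mathcal U_2$ with mean $\vartheta$, an integer interval $E=\{j,\dots,j'\}$, and a real number $c$.

For $i\in E$, the value $U_i$ lies between the averages $A_i^-$ and $A_i^+$ of $U$ over $\{j,\dots,i\}$ and $\{i,\dots,j'\}$. So
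$$\operatorname{Var}(U_i)\le\mathbb E(A_i^--c)^2+\mathbb E(A_i^+-c)^2 .$$
An average of $l$ coordinates has variance at most $2\sigma^2/l$. Hardy's inequality, $\sum_l(l^{-1}\sum_{i\le l}x_i)^2\le4\sum_lx_l^2$, then gives
$$\sum_{i\in E}\operatorname{Var}(U_i)\le8\sum_{i\in E}(\vartheta_i-c)^2+4\sigma^2\log(e|E|).\tag{6.1}$$

Let $I$ range over partitions of $\{1,\dots,N\}$ into $k=k(I)$ intervals. Let $\mathbb L_I$ consist of the sequences constant on each interval, and put $\rho(I)=k\log(eN/k)\ge\dim\mathbb L_I$. There are at most $(eN/k)^k$ partitions into $k$ intervals, so (A2) holds with $\nu=2$ and $C_\nu=1$. Sum (6.1) over the intervals of the oracle partition of $\vartheta$ and use the concavity of the logarithm. This gives $d^2(U)\le8r^2(\vartheta)$, so $\mathrm{HDR}(8,2)$ holds.

By Corollary 4.1, the whole monotone class is $C$-coverable under arbitrary $1$-sub-Gaussian noise, with an absolute constant $C$. Without the EBR, [BN] obtains only a global rate on monotone sequences of bounded variation. For Gaussian noise, Bellec [5] gave an explicit adaptive ball, whose size bound carries one more logarithmic factor.

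## 7. Signal+noise model with smoothness structure

Keep the same class. Let $\mathbb L_I$ be spanned by the first $I$ coordinate vectors, with $\rho(I)=I$ for $0\le I\le N$. Take $I=I_o(\vartheta)$, bound the first $I$ variances by $2\sigma^2$ each, and apply (6.1) with $c=0$ to the remaining coordinates. This gives
$$h_2^2(\theta,s)\le8(r(\theta)+s)^2+4\sigma^2\log(eN).$$
Theorem 4.1 yields a ball that is honest on $\Theta_0$ and has squared radius of order at most $r^2(\theta)+\sigma^2(\log(eN)+M)$.

The EBR gives nothing useful here. For $\tau>1$, the $\tau$-oracle of $(\sigma,\dots,\sigma)$ is $I=0$. So $\Theta_0\subseteq\Theta_{\rm eb}(t,\tau)$ requires $t\ge N$, and the ball of [BN, Theorem 4.3] then has squared radius at least of order $N\sigma^2$ for all data.

## 8. Matrix+noise model with sparsity and clustering structures

Condition (A3) is asserted in [BN] for submatrix sparsity and for biclustering, but it fails for large $n\times n$ matrices.

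- **Submatrix sparsity.** One row and one column each have complexity $2n+\log(en)$. The only submatrix space containing both is the full space, of complexity at least $n^2$.
- **Biclustering.** Let $n=k^2$, and take two $k\times k$ block structures whose common refinement consists of singletons. Each has complexity $n+n\log n$. Again only the full space, of complexity $n^2$, contains both.

For both structures, (G) holds with standard Gaussian noise and with independent Bernoulli observations. Theorem 4.3 therefore gives coverage under the EBR in these models, and Theorem 4.1 applies to every class of matrices.
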